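# Learning Tree Fragments from Forests: One Nonterminal Is Tractable at Bounded Rank, Two Are as Hard as Noisy Parity

Claude

*Autonomous unpublished manuscript*

*We ask when a probabilistic grammar with arbitrarily large rules can be learned from sentences or sentence pairs whose derivations are hidden. Suppose that the grammar has one nonterminal and bounded rank (number of gaps per rule), as in Hiero-style translation. We show that its distribution can be learned in time polynomial in the grammar size, the expected derivation size $N$, and the inverse error, however ambiguous the grammar is. On arbitrary data, the same algorithm comes within a factor $O(N^3)$ of the best such grammar in squared Hellinger distance, up to a vanishing additive term. We then show that, if learning parity with noise is hard, neither restriction can be dropped by any learner whose output can evaluate probabilities. Learning is intractable with two nonterminals and rank one, even when the trees are given. It is also intractable with one nonterminal and unbounded rank. Under the same assumption, the approximation factor cannot be reduced to $N^{1-\gamma}$ for any $\gamma>0$.*

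## 1. Introduction

Grammars whose rules are large tree fragments are commonly learned by Markov chain Monte Carlo. Cohn, Goldwater, and Blunsom (2009) and Post and Gildea (2009) learn Tree Substitution Grammars (TSGs) in this way from treebanks. Chung et al. (2014) allow the tree to range over a forest. They use their sampler to learn compact synchronous grammars in the style of Hiero (Chiang 2007), which has one nonterminal and at most two gaps in a rule. They prove convergence in the limit, and they propose refined nonterminals and unsupervised TSG induction as next steps. This leaves open whether any method is sure to find an accurate, small grammar in polynomial time, either for their model or for the richer ones.

Existing theory does not answer this question. Cohen and Smith (2012) bound the sample complexity of likelihood maximization, but show that the unsupervised optimization is NP-hard. The polynomial-time learners of Clark and Thollard (2004) and Clark (2006) require unambiguous models with distinguishable states. Hsu, Kakade, and Liang (2012) estimate restricted parsing models from moments, and Clark and Fijalkow (2020) prove consistency for anchored grammars of limited ambiguity. Grammars of overlapping fragments need not meet any of these conditions. On the negative side, Kearns et al. (1994) encode noisy parity in a probabilistic automaton. The number of states in their construction grows with the length of the secret, so it does not apply to a fixed number of nonterminals.

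In this article, we classify the problem for sentences and sentence pairs by the number of nonterminals and the rank. Assuming that noisy parity is hard, the recursive grammars that can be learned efficiently are exactly those with one nonterminal and bounded rank.

In Section 2, we give the algorithm. It is stepwise online EM (Liang and Klein 2009), changed so that only the rule at the root of each derivation is counted. The update is then an instance of Soft-Bayes (Orseau, Lattimore, and Legg 2017), whose regret analysis we use. Reaching a fixed point through a no-regret learner is an idea familiar from imitation learning (Ross, Gordon, and Bagnell 2011). We add a contraction argument that turns regret at the root into a guarantee for whole sentences, even when no grammar fits the data exactly. When the data do come from a grammar with $m$ rules, a final sampling step gives a grammar with $O(mN^2/\varepsilon^2)$ rules and error $\varepsilon$.

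In Section 3, we prove the lower bounds. Two nonterminals cannot store a position in the sentence, and they cannot prevent short derivations, whose statistics a learner can tabulate. We show that the unseen boundaries between large rules can carry both a running parity and a clock, and that the clock can remove essentially all information about the secret from short derivations. Section 4 draws the consequences for translation and for TSG induction.

## 2. Learning Rules from Forests

Consider a grammar with the rules $X\to XX$, $X\to a$, $X\to b$, and $X\to ab$. A long string has exponentially many derivations, and EM collects counts from every node of their forest. The weight that it gives to an inner node depends on the current grammar, so a poor grammar selects its own training examples.

The root is an exception. Whatever the learner believes, the yield of the root is a sample from the true distribution of $X$. With one nonterminal, this is also the distribution that fills every gap. Any improvement at the root therefore improves the model in all the gaps, and we will show that this feedback is enough for global convergence.

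### 2.1 Grammars and Forests

An **item** is a nonempty string, a sentence pair (with or without a word alignment), or an ordered labeled tree. We fix one of these kinds. A **rule** is an item in which some parts have been replaced by gaps; in a sentence pair, the gaps on the two sides are linked. The number of gaps is the **rank** $\operatorname{rk}(r)$. Filling the gaps with items gives an item $r(x_1,\dots,x_k)$. We exclude the rule consisting of a gap alone, so the result is longer than each $x_i$. Every item is also a rule of rank 0.

Throughout Section 2, all ranks are at most a constant $d$. The **forest** of an item has a node for each part that could fill a gap, that is, each substring, phrase pair, or subtree. It has a hyperedge for each way of writing a node as $r(x_1,\dots,x_k)$. For an item of length $n$, it can be built in time $n^{O(d)}$.

A **subprobability** is a nonnegative function with sum at most 1. For a subprobability $Q$ on items and a subprobability $G$ on rules, let

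$$r[Q](x)=\sum_{r(x_1,\dots,x_k)=x}\ \prod_i Q(x_i),\qquad G[Q]=\sum_r G(r)\,r[Q].$$

We call $G$ a grammar with one nonterminal. It generates the subprobability $P_G$ defined, by recursion on length, through

$$P_G=G[P_G].\tag{1}$$

Evaluating this recursion on a forest is the inside algorithm. If $G$ sums to 1 and has mean rank $\mu<1$, then $P_G$ sums to 1, and a derivation contains $1/(1-\mu)$ rules on average.

As a base distribution we take $P_0(r)=2^{-b(r)}$, where $b(r)$ is the length of $r$ in a fixed prefix-free encoding. Let $\mathcal G(m,\ell,N)$ be the set of probability distributions on at most $m$ rules, each satisfying $\log(1/P_0(r))\le\ell$, with mean rank at most $1-1/N$. Logarithms are natural.

**Table 1**
Notation

| | |
|---|---|
| $D$ | distribution of the data |
| $G^*$ | grammar against which the learner is compared |
| $G[Q]$ | result of drawing a rule from $G$ and filling its gaps from $Q$ |
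| $P_G$ | distribution generated by $G$ |
| $m,\ \ell,\ N$ | bounds on number of rules, code length of a rule, expected rules per derivation |
| $H^2(P,Q)$ | squared Hellinger distance $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ |

We use the standard inequalities $H^2(P,Q)\le\|P-Q\|_1\le 2H(P,Q)$.

In a grammar with several nonterminals, the gaps are labeled and each nonterminal has its own distribution on rules. The **size** of a grammar is the number of bits needed to list its rules, not counting their probabilities.

**Definition 1**
A class of grammars is **efficiently learnable** if some algorithm does the following for every grammar in the class. It receives $\varepsilon$, a bound on the size, a bound $N$ on the expected number of rules in a derivation, and independent samples from the generated distribution $P$. It runs in time polynomial in the two bounds and $1/\varepsilon$. With probability at least $2/3$, it outputs a polynomial-time program evaluating a subprobability $Q$ with $\|P-Q\|_1\le\varepsilon$.

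The target is the distribution, because different sets of rules can generate the same one. Our algorithms output grammars, whereas our lower bounds allow any such program.

### 2.2 Counting at the Root

**Algorithm 1** Online EM with root counts.

**Require:** Items $x_1,\dots,x_T$ with $T\ge m\ell$, and step size $\eta=\sqrt{\ell/(4mT)}$.

1. Set $G_1\leftarrow P_0$.
2. For $t=1,\dots,T$:
   - Compute $Q_t=P_{G_t}$ at each node of the forest of $x_t$.
   - Let $\rho_t(r)=r[Q_t](x_t)/Q_t(x_t)$.
   - Set $G_{t+1}(r)\leftarrow G_t(r)\,(1-\eta+\eta\rho_t(r))$, rounded down to no less than $e^{-\eta^2}$ times this value.
3. Return $G_t$ for a uniformly random $t\in\{1,\dots,T\}$.

The product $G_t(r)\rho_t(r)$ is the posterior probability that $r$ is the root rule of $x_t$. These products sum to 1 by Equation (1), so every $G_t$ is a subprobability. Every rule keeps a positive weight, and hence $Q_t$ is positive everywhere.

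All rules that have not yet matched at a root have weight $c_tP_0(r)$ for a shared coefficient $c_t$, and only the other rules need to be stored. Rounding lets us keep $O(\log(1/\eta))$ significant bits of each stored number. The running time is therefore polynomial in the total length of the corpus.

We measure how much better $G^*$ would have predicted the root by the function

$$\psi(\rho)=2\log\frac{1+\rho}{2}.$$

Unlike $\log\rho$, it is bounded below, which matters when $G^*$ cannot derive some of the data.

**Lemma 1**
For every sequence of items and every $G^*\in\mathcal G(m,\ell,N)$,

$$\sum_{t=1}^T\psi\!\left(\frac{G^*[Q_t](x_t)}{Q_t(x_t)}\right)\le 8\sqrt{m\ell T}.$$

**Proof**
Orseau, Lattimore, and Legg (2017) show that, for $0<\eta<1$, a probability vector $p$, and numbers $q_i\ge0$,

$$\log\sum_i p_iq_i\le\frac1\eta\sum_i p_i\log(1-\eta+\eta q_i)+\max_i\log\Big(1+\frac{\eta q_i}{1-\eta}\Big).$$

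Apply this with weight $G^*(r)/2$ on $\rho_t(r)$, for each $r$ in the support of $G^*$, and weight $1/2$ on the number 1. Write $g_t(r)=\log(1-\eta+\eta\rho_t(r))$ and $\lambda=-\log(1-\eta)$. The terms in the maximum are $g_t(r)+\lambda$ and $\lambda$. They are nonnegative, so we may replace the maximum by their sum. The $t$th term in the lemma is then at most

$$\sum_{r:\,G^*(r)>0}\Big(\frac{G^*(r)}{\eta}+2\Big)g_t(r)+2(m+1)\lambda .$$

For these rules $G_1(r)\ge e^{-\ell}$ and $G_{T+1}(r)\le1$, which gives $\sum_t g_t(r)\le\ell+T\eta^2$. Because $T\ge m\ell$, we have $\eta\le1/(2m)$, and thus $\lambda\le1.4\eta$. The sum over $t$ is at most

$$\frac2\eta(\ell+T\eta^2)+5.6\,m\eta T\le\frac{2\ell}{\eta}+8m\eta T=8\sqrt{m\ell T}.\qquad\blacksquare$$

### 2.3 From the Root to the Whole Derivation

We need a divergence that contracts under substitution, as the Kullback–Leibler divergence does, but that is insensitive to small changes in the data. For $0<\alpha\le1/2$, a probability $D$, and a subprobability $Q$, we use the power divergence

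$$F(D,Q)=\frac1\alpha\Big(1-\sum_x D(x)^{1-\alpha}Q(x)^\alpha\Big)=\mathbb E_D\,\frac{1-u^\alpha}{\alpha},\qquad u=\frac QD.$$

As $\alpha$ decreases to 0, the quantity $(1-u^\alpha)/\alpha$ increases to $-\log u$, so $F$ increases to $\mathrm{KL}(D\|Q)$. At $\alpha=1/2$ we have $F\ge H^2$, with equality if $Q$ sums to 1. Hence $F\ge H^2$ for all our values of $\alpha$.

Let $f(u)=(1-u^\alpha)/\alpha+u-1$. Because $\mathbb E_D\,u\le1$, we have $\mathbb E_Df(u)\le F(D,Q)$. Because $1/\alpha-1\ge1$, we also have

$$\alpha f(u)=\int_1^{u^\alpha}(z^{1/\alpha-1}-1)\,dz\ \ge\ \tfrac12(1-u^\alpha)^2.\tag{2}$$

**Lemma 2**
Let $D$ and $D'$ be probabilities, $Q$ a subprobability, and $G^*$ a probability on rules with mean rank $\mu$. Then

$$F(G^*[D],G^*[Q])\le\mu F(D,Q),\tag{3}$$

$$\sqrt{F(D,Q)}\le\sqrt{F(D',Q)}+\sqrt{2/\alpha}\;H(D,D').\tag{4}$$

**Proof**
Let $A=\sum_xD(x)^{1-\alpha}Q(x)^\alpha$. The function $p^{1-\alpha}q^\alpha$ is concave and homogeneous, and therefore superadditive. Summing separately over each rule and each way of filling its gaps gives

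$$\sum_x G^*[D](x)^{1-\alpha}\,G^*[Q](x)^\alpha\ \ge\ \sum_rG^*(r)A^{\operatorname{rk}(r)}\ \ge\ 1-\mu(1-A),$$

which is Equation (3).

For Equation (4), let $\phi(p,q)=p\,f(q/p)$, extended continuously to $p=0$. Then

$$F(D,Q)=\sum_x\phi(D(x),Q(x))+\Big(1-\sum_xQ(x)\Big).$$

With $u=q/p$, we have $\partial\phi/\partial p=(1-\alpha)(1-u^\alpha)/\alpha$. For $0<p\ne q$, Equation (2) gives

$$\left|\frac{\partial\sqrt\phi}{\partial\sqrt p}\right|=\frac{(1-\alpha)\,|1-u^\alpha|}{\alpha\sqrt{f(u)}}\le\sqrt{2/\alpha}.$$

Thus $\sqrt\phi$ is Lipschitz in $\sqrt p$ with this constant. Equation (4) follows from the Euclidean triangle inequality, with one extra coordinate for the missing mass of $Q$. ■

**Lemma 3**
If $D$ is a probability, $Q$ and $Q'$ are subprobabilities, and $Q$ is positive everywhere, then

$$\mathbb E_D\,\psi(Q'/Q)\ge F(D,Q)-(1+4\alpha)F(D,Q').$$

**Proof**
Put $u=Q/D$, $u'=Q'/D$, and $\rho=u'/u$. Because $\mathbb E_Df(u')\le F(D,Q')$, it is enough to prove the pointwise inequality

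$$\psi(\rho)\ge\frac{u'^\alpha-u^\alpha}{\alpha}-4\alpha f(u').\tag{5}$$

If $u'=0$, the left side is $-2\log2$ and the right side is at most $-2$.

Suppose that $0<u'\le1$, and let $\theta=u'^\alpha$. Jensen's inequality with weights $\theta/2$ and $1-\theta/2$ gives

$$\log\frac{1+\rho}2\ge\frac\theta2\log\rho-\mathrm{kl}\Big(\frac\theta2\,\Big\|\,\frac12\Big).$$

The binary relative entropy here is at most the corresponding $\chi^2$ divergence, which is $(1-\theta)^2$. Hence $\psi(\rho)\ge\theta\log\rho-2(1-\theta)^2$. The first term satisfies

$$\theta\log\rho\ge\theta\,\frac{1-\rho^{-\alpha}}{\alpha}=\frac{u'^\alpha-u^\alpha}{\alpha},$$

and $2(1-\theta)^2\le4\alpha f(u')$ by Equation (2).

Suppose finally that $u'>1$, and let $g=(u'^\alpha-1)/\alpha-\log u'$. By convexity of the exponential,

$$g=\int_0^{\log u'}(e^{\alpha z}-1)\,dz\le\alpha\int_0^{\log u'}(e^z-1)\,dz=\alpha\,(f(u')+g),$$

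so $g\le2\alpha f(u')$. Equation (5) now follows from $\psi(\rho)\ge\log u'-\log u$ and $\log u\le(u^\alpha-1)/\alpha$. ■

These lemmas give the guarantee for Algorithm 1.

**Theorem 1**
Fix the rank bound $d$. Run Algorithm 1 on $T\ge m\ell$ independent samples from any distribution $D$ on items, and let $Q$ be the subprobability generated by its output. For every $G^*\in\mathcal G(m,\ell,N)$,

$$\mathbb E\,H^2(D,Q)\le10^4N^3\,H^2(D,P_{G^*})+16N\sqrt{m\ell/T}.$$

If $D=P_{G^*}$, then also $\mathbb E\,\mathrm{KL}(D\|Q)\le16N\sqrt{m\ell/T}$.

**Proof**
Let $h=H(D,G^*[D])$. Equation (1), the triangle inequality, and Equation (3) at $\alpha=1/2$ give

$$h\le H(D,P_{G^*})+H(G^*[P_{G^*}],G^*[D])\le2H(D,P_{G^*}).$$

Now take any $\alpha\le1/(14N)$, and write $F_t=F(D,Q_t)$. By Equations (4) and (3),

$$F(D,G^*[Q_t])\le\Big(\sqrt{\mu F_t}+\sqrt{2/\alpha}\,h\Big)^2\le(1+\alpha)\mu F_t+\frac{3h^2}{\alpha^2}.$$

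We have $(1+4\alpha)(1+\alpha)\mu\le\mu+7\alpha\le1-1/(2N)$. Lemma 3 therefore gives

$$\mathbb E_D\,\psi\!\left(\frac{G^*[Q_t]}{Q_t}\right)\ge\frac{F_t}{2N}-\frac{6h^2}{\alpha^2}.$$

The item $x_t$ is independent of $Q_t$. Taking expectations in Lemma 1, we obtain

$$\mathbb E\,F(D,Q)=\frac1T\sum_t\mathbb E\,F_t\le16N\sqrt{m\ell/T}+\frac{12Nh^2}{\alpha^2}.$$

For the first claim, set $\alpha=1/(14N)$ and use $H^2\le F$. For the second, $h=0$, and we let $\alpha$ decrease to 0 by monotone convergence. ■

The expected length of an item is at most $N$ times the length of the longest rule, so the corpus has polynomial length with high probability. By Markov's inequality, grammars with one nonterminal and rank at most $d$ are efficiently learnable.

### 2.4 Sampling a Small Grammar

Algorithm 1 stores every rule that matches at the root of a training item. Chung et al. (2014) find experimentally that sampling can shrink a rule table without loss of quality. We now prove a guarantee of this kind. We use Maurey's sampling argument (Pisier 1981), after a linear program that controls its variance. Bhaskara, Suresh, and Zadimoghaddam (2015) prove related sparsity bounds for nonnegative linear systems.

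**Theorem 2**
Fix the rank bound $d$, and let $0<\varepsilon\le1$. Given samples from $P=P_{G^*}$ with $G^*\in\mathcal G(m,\ell,N)$, one can compute, in time polynomial in $m$, $\ell$, $N$, $1/\varepsilon$, and the length of the samples, a grammar $\hat G$ with one nonterminal and $O(mN^2/\varepsilon^2)$ rules of rank at most $d$. The number of samples is polynomial in the same four parameters. With probability at least $3/4$, $\|P-P_{\hat G}\|_1\le\varepsilon$.

**Proof**
Let $\delta=\varepsilon/(572N)$ and $K=\lceil m/\delta\rceil$. We repeatedly use the fact that a grammar $G$ of mean rank $\mu$ satisfies $\|G[P]-G[Q]\|_1\le\mu\|P-Q\|_1$, which follows by changing one gap at a time. Five events below are each allowed to fail with probability $1/20$.

First, use Theorem 1 to obtain $Q$ with $\|P-Q\|_1\le\delta/K$. Second, let $R$ be the set of rules that match at the root of any of $O(K\log(20m))$ further samples. Then $R$ contains every rule with $G^*(r)\ge\delta/m$.

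For $r\in R$ and $k\in\{1,\dots,K\}$, define $\varphi_{r,k}=\min(r[Q]/Q,\ k)$. Because $\sum_xQ(x)\varphi_{r,k}(x)\le1$, we have $\mathbb E_P\,\varphi_{r,k}\le2$. Let $W$ be the polytope of vectors $w\ge0$ with

$$\sum w_{r,k}\le1,\qquad\sum k\,w_{r,k}\le2m,\qquad\sum\operatorname{rk}(r)\,w_{r,k}\le1-1/N,$$

and let $\Lambda(w)=\mathbb E_P\,(1-\sum w_{r,k}\varphi_{r,k})_+$.

The polytope contains a good point. Let $G'$ be the restriction of $G^*$ to rules of weight at least $\delta/m$, and let $w^*$ put weight $G'(r)$ on $(r,\lceil1/G'(r)\rceil)$ for each such rule. Then $w^*\in W$, and $\sum w^*_{r,k}\varphi_{r,k}\ge\min(1,G'[Q]/Q)$. Consequently

$$\Lambda(w^*)\le\delta+\|Q-G'[Q]\|_1\le3\delta+\|P-G'[P]\|_1\le4\delta.$$

The integrand of $\Lambda$ lies in $[0,1]$ and is $K$-Lipschitz in $w$ for the $\ell_1$ norm. By Hoeffding's inequality and a net of $W$, polynomially many new samples estimate $\Lambda$ within $\delta$ throughout $W$. This is the third event. Minimizing the estimate is a linear program, and its solution $w$ has $\Lambda(w)\le6\delta$.

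Now make $J=\lceil4m/\delta^2+80dN^2\rceil$ independent draws from $w$, drawing nothing with the leftover probability. Let $\tilde w$ assign weight $1/J$ to each draw. The variance of $\sum\tilde w_{r,k}\varphi_{r,k}(x)$, averaged over $x\sim P$, is at most

$$\frac1J\sum w_{r,k}\,\mathbb E_P\,\varphi_{r,k}^2\le\frac1J\sum2k\,w_{r,k}\le\delta^2.$$

Thus $\mathbb E\,\Lambda(\tilde w)\le7\delta$. The fourth event is $\Lambda(\tilde w)\le140\delta$, by Markov's inequality. The fifth is that $\tilde w$ has mean rank at most $1-1/(2N)$, by Chebyshev's inequality with variance at most $d/J$.

Let $\hat G(r)=\sum_k\tilde w_{r,k}$, and put any missing mass on one rule of rank 0. Then $\hat G[Q]\ge Q\sum\tilde w_{r,k}\varphi_{r,k}$, so $\sum_x(Q-\hat G[Q])_+\le141\delta$ and $\sum_x(P-\hat G[P])_+\le143\delta$. Both $P$ and $\hat G[P]$ sum to 1, so their distance is at most $286\delta$. By Equation (1),

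$$\|P-P_{\hat G}\|_1\le286\delta+\Big(1-\frac1{2N}\Big)\|P-P_{\hat G}\|_1,$$

which gives $\|P-P_{\hat G}\|_1\le572N\delta=\varepsilon$. ■

## 3. Hiding Parities in Rule Boundaries

In the problem of **learning parity with noise** (LPN), there is a secret $s\in\{0,1\}^n$ and a constant noise rate $0<\nu<1/2$. An example is a pair $(v,\ \langle s,v\rangle+e\bmod2)$, where $v$ is uniform in $\{0,1\}^n$ and the bit $e$ equals 1 with probability $\nu$. The **LPN assumption** is that, for some such $\nu$, no polynomial-time algorithm recovers every $s$ from examples with probability at least $1/2$. The algorithm of Blum, Kalai, and Wasserman (2003) takes time $2^{O(n/\log n)}$.

In this section the items are strings. We call a quantity **negligible** if it is $2^{-\Omega(n)}$.

### 3.1 Runs of a Single Terminal

Suppose that one rule ends with $a^Y$ and the next begins with $a^{Y'}$. The sentence shows $Y+Y'$, but not the location of the boundary. We will store a residue modulo $M$ in each of the two lengths, in such a way that the run reveals only the sum of the residues.

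Let $\beta^B_j$ be the binomial distribution with $B$ fair trials, conditioned on being congruent to $j$ modulo $M$. The next lemma is a binomial form of the convolution property of discrete Gaussians (Peikert 2010).

**Lemma 4**
Let $M\ge2$, and let $B,B'\ge M^2n$ be polynomially bounded in $n$. For all $j$ and $j'$, the distance $\|\beta_j^B*\beta_{j'}^{B'}-\beta_{j+j'}^{B+B'}\|_1$ is negligible.

**Proof**
Let $\omega$ be a primitive $M$th root of unity, and define

$$p_j^B(z)=\sum_{k=0}^{M-1}\omega^{-kj}\Big(\frac{1+\omega^kz}2\Big)^B.$$

The generating function of $\beta^B_j$ is $p^B_j(z)/p^B_j(1)$. If a point $z$ of the unit circle has angular distance at least $\pi/M$ from 1, then

$$\Big|\frac{1+z}2\Big|\le\cos\frac{\pi}{2M}\le e^{-1/M^2}.$$

In particular, $|p_j^B(1)-1|\le Me^{-n}$, and likewise for $B'$ and $B+B'$.

Expand $p_j^Bp_{j'}^{B'}$ as a sum over pairs $(k,k')$. The terms with $k=k'$ add up to $p_{j+j'}^{B+B'}$. If $k\ne k'$ and $|z|=1$, then at least one of $\omega^kz$ and $\omega^{k'}z$ has angular distance at least $\pi/M$ from 1, so the term has modulus at most $e^{-n}$. The polynomial $p_j^Bp_{j'}^{B'}-p_{j+j'}^{B+B'}$ is thus bounded by $M^2e^{-n}$ on the unit circle. Each of its at most $B+B'+1$ coefficients obeys the same bound. ■

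We describe each grammar by a random experiment that produces a rule. A typical rule chooses an input residue $i$ uniformly and computes an output residue $j$. It begins with $Y'\sim\beta^B_{-i}$ copies of $a$ and ends with $Y\sim\beta^B_j$ copies. The run between two rules then shows the output of the first minus the input of the second. This difference is uniform and independent of the earlier choices, yet it links the two hidden residues. The device resembles Kilian's (1988) randomization of branching programs.

The **idealized** distribution $\tilde P_s$ is obtained by making all choices other than the lengths, and then drawing the length of each run in one step, as in Lemma 4. The expected number of runs will be polynomial, so this replacement has a negligible effect. Symbols in angle brackets are single terminals. Writing them in binary reduces the alphabet to three letters.

We say that the family $\tilde P_s$ **encodes parity with margin $\kappa$** if two conditions hold.

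1. Given LPN examples for $s$, one can sample from $\tilde P_s$, up to negligible error, in expected polynomial time.
2. Without knowing $s$, one can efficiently map $v\in\{0,1\}^n$ to a random pair of strings $(x^0,x^1)$. The pair determines $v$, and distinct pairs are disjoint. If $\pi$ is the distribution of the pair for uniform $v$, then

$$\tilde P_s(x^{\langle s,v\rangle})-\tilde P_s(x^{1-\langle s,v\rangle})\ge\kappa\,\pi(x^0,x^1),$$

where inner products are taken modulo 2.

The following step is as in Kearns et al. (1994).

**Lemma 5**
Suppose that $\tilde P_s$ encodes parity with margin $\kappa$ and that $\|P_s-\tilde P_s\|_1\le\xi$. Suppose that an algorithm runs in time polynomial in $n$, uses $T$ samples from $P_s$, and with probability $2/3$ outputs an efficiently evaluable $Q$ with $\|P_s-Q\|_1\le\kappa/16$. If $(T+1/\kappa)\,\xi=o(1)$, then the LPN assumption fails at noise rate $\nu$.

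**Proof**
Run the algorithm on simulated samples. With probability $2/3-o(1)$, its output satisfies $\|\tilde P_s-Q\|_1\le\kappa/8$. Predict $\langle s,v\rangle$ by comparing $Q(x^0)$ with $Q(x^1)$. A pair on which $Q$ does not strictly prefer the correct string contributes at least $\kappa\,\pi(x^0,x^1)$ to the distance. The prediction is therefore wrong with probability at most $1/8$ for uniform $v$.

To find $s_u$, add the predictions for $v$ and for $v$ with bit $u$ flipped. The result is correct with probability at least $3/4$. A majority of $O(\log n)$ trials for each $u$ recovers $s$ with probability $1-o(1)$. ■

### 3.2 Two Nonterminals

Our grammar will multiply its hidden residue by 5 at each step. The start rule and the final rule each add noise whose only nonzero frequencies are $\pm1$. Multiplication moves the frequencies of the first noise term, and a signal can pass through both terms only when their frequencies coincide. We arrange that this first happens after $n^2$ steps.

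**Theorem 3**
Under the LPN assumption, right-linear string grammars with two nonterminals are not efficiently learnable. This holds even if the start symbol occurs on no right-hand side.

**Proof**
Let $L=n^2$, let $M$ be the power of two with $4L<M\le8L$, and let $B=M^2n$. All residues are taken modulo $M$. Let $\chi$ be the distribution $\chi(j)=(1+\cos(2\pi j/M))/M$. The grammar has three kinds of rules, in which $Y'\sim\beta^B_{-i}$ and $Y\sim\beta^B_j$.

- **Start:** $S\to[\ a^YX$, where $j\sim\chi$.
- **Middle,** with total probability $1-1/L$: $X\to a^{Y'}\langle u,c\rangle\,a^YX$. The index $u\in\{1,\dots,n\}$, the bit $c$, and the residue $i$ are uniform, and $j=5i+\frac M2s_uc$.
- **Final,** with total probability $1/L$: $X\to a^{Y'}\langle b\rangle$. The residue $i$ is uniform, and $b=5^{-L}i+\frac M2e+j'$, where $e$ is a noise bit and $j'\sim\chi$.

There are $O(nB^2)$ rules, each of length $O(B)$, and a derivation has $L+1$ rules on average.

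Consider a derivation with $k$ middle rules, and number its rules $0,\dots,k+1$. The $t$th run has residue $y_t=j_{t-1}-i_t$. Because each $i_t$ is fresh and uniform, the $y_t$ are uniform and independent, both of one another and of $j_0$, $j'$, $e$, and the pairs $(u_t,c_t)$. In the idealized distribution, the $t$th run has length drawn from $\beta^{2B}_{y_t}$. Thus everything before the last terminal is distributed independently of $s$, $j_0$, $j'$, and $e$.

Define $v\in\{0,1\}^n$ by $v_u=\sum_{t:\,u_t=u}c_t\bmod2$. We have $i_1=j_0-y_1$ and

$$i_{t+1}=5i_t+\tfrac M2s_{u_t}c_t-y_{t+1}.$$

Multiplication by an odd number fixes $M/2$, so solving the recurrence gives

$$b=\phi+\tfrac M2\big(\langle s,v\rangle+e\big)+w,\qquad\phi=-\sum_{t=1}^{k+1}5^{k+1-t-L}y_t,\qquad w=5^{k-L}j_0+j'.\tag{6}$$

The value $\phi$ can be read from the string.

The Fourier transform $\hat\chi$ equals 1 at frequency 0, equals $1/2$ at $\pm1$, and vanishes elsewhere. The transform of $w$ at frequency $z$ is $\hat\chi(5^{k-L}z)\,\hat\chi(z)$. The order of 5 modulo $M$ is $M/4>L$. No power of 5 equals $-1$, because all are congruent to 1 modulo 4. Hence $w$ is exactly uniform when $k<L$. When $k=L$, it has distribution $(1+\frac12\cos(2\pi w/M))/M$.

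We verify the first condition. Draw $k$, the indices $u_t$, the residues $y_t$, and the run lengths. If $k<L$, draw the bits $c_t$ and the residue $b$ uniformly. If $k\ge L$, every index occurs among the $u_t$, except with probability at most $ne^{-n}$. When they all occur, $v$ is uniform. We then take an LPN example, draw the $c_t$ uniformly subject to producing its vector $v$, draw $w$, and substitute its label for $\langle s,v\rangle+e$ in Equation (6).

For the second condition, take $k=L$, condition on every index occurring, and generate all but the last terminal from the given $v$ in the same way. Let $x^0$ end with $\langle\phi\rangle$ and let $x^1$ end with $\langle\phi+M/2\rangle$. By Equation (6), the conditional probability of the correct ending exceeds that of the other by

$$(1-2\nu)\big(\Pr[w=0]-\Pr[w=M/2]\big)=\frac{1-2\nu}{M}.$$

The event on which we conditioned has probability at least $1/(5L)$ for large $n$. The margin is thus $(1-2\nu)/(5LM)$, an inverse polynomial, and Lemma 5 applies with negligible $\xi$. ■

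### 3.3 Rules of Unbounded Rank

With one nonterminal, every small rule can appear at the root, and Theorem 1 shows that a secret cannot be kept in such rules. We place it instead in short offsets between the gaps of one wide rule. Independent offsets would require exponentially many rules, so we give them limited independence and let much longer runs blur them. This is an instance of the principle that bounded independence plus noise imitates full independence (Haramaty, Lee, and Viola 2018).

**Theorem 4**
Under the LPN assumption, string grammars with one nonterminal and unbounded rank are not efficiently learnable, even with $N=2$.

**Proof**
Let $q\ge2$ be a constant to be chosen later. Take $M=4$, $B=n^{2q+6}$, $B'=16n$, and $p=1/(2n)$. As before, $Y'\sim\beta_{-i}^B$ and $Y\sim\beta_j^B$. There are two kinds of rules.

- **Word,** with total probability $1-p$: $X\to a^{Y'}\langle g\rangle\,a^Y$. The sign $g\in\{1,-1\}$ and the residue $i$ are uniform, and $j=gi$.
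- **Wide,** with total probability $p$:

$$X\to a^{Y'}\,[\ a^{Y_0}\,a^{o_1}X\,a^{o_2}X\cdots a^{o_n}X\,a^{Y''}\langle b\rangle\,a^Y.$$

In a wide rule, $i$, $j$, and a third residue $i_{n+1}$ are independent and uniform. We draw $Y_0\sim\beta^B_0$ and $Y''\sim\beta^B_{-i_{n+1}}$, and we set $b=i_{n+1}-\sum_ts_t+2e$ for a noise bit $e$. The terminals $\langle g\rangle$ and $\langle b\rangle$ come from disjoint sets. For the moment, the offsets $o_t\sim\beta^{B'}_{s_t}$ are independent. The mean rank is $pn=1/2$.

We first show that the idealized distribution, obtained with at most two applications of Lemma 4 per run, encodes parity. Consider one occurrence of a wide rule. Let its $t$th child have input $i_t$ and output $j_t$, and put $j_0=0$. The runs adjoining its children have residues

$$y_t=j_{t-1}+s_t-i_t\quad(t\le n),\qquad y_{n+1}=j_n-i_{n+1}.$$

These are uniform and independent, both of one another and of the signs of the word children and the outputs of the wide children.

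Suppose that all the children are words. Write $h_t=g_tg_{t+1}\cdots g_n=1-2v_t$, so that $v$ is uniform in $\{0,1\}^n$ and determines the signs. Solving the recurrence gives $i_{n+1}=\sum_{t\le n}h_t(s_t-y_t)-y_{n+1}$, and therefore

$$b=\phi+2\big(\langle s,v\rangle+e\big)\pmod4,\qquad\phi=-\sum_{t\le n}h_ty_t-y_{n+1}.\tag{7}$$

Suppose instead that some child is wide, and let $t$ be the last such child. Then $i_{n+1}$ is $\pm j_t$ plus a function of $s$, the signs, and the $y$'s. The residue $j_t$ is uniform and independent of the inside of that child, so $b$ is uniform and independent of everything else shown.

Different occurrences of wide rules involve disjoint random choices in these calculations. We can therefore simulate each occurrence separately, using one LPN example in the first case and none in the second. The two outer runs of the root, and its sign if it is a word, do not involve $s$ and are sampled directly. This proves the first condition.

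For the second condition, let the root be wide and all its children be words. This event has probability $p(1-p)^n\ge1/(4n)$. Let $x^0$ and $x^1$ differ only in having $b=\phi$ and $b=\phi+2$. Equation (7) gives margin $(1-2\nu)/(4n)$.

It remains to make the grammar small. Requiring a distribution on offset vectors to have the same marginals as ours on every $q$ coordinates imposes at most $(n(B'+1))^q$ linear equations. A basic nonnegative solution has at most this many vectors in its support, as in Koller and Megiddo (1994). Let $P_s$ be generated by the grammar that draws its offsets from such a solution. Its size is $n^{O(q)}$, with an absolute constant in the exponent. The reduction never needs to construct this grammar.

We bound the effect of this change on one occurrence of a wide rule. Condition on the shape of the derivation and on all residues. The offset $o_t$ is seen only through $Y_{t-1}+o_t$, where $Y_{t-1}\sim\beta^B_{j_{t-1}}$ is the length contributed immediately to its left and is used nowhere else. The distribution $\beta_j^B$ is unimodal on its residue class, and its atoms are at most $5/\sqrt B$ for large $n$. A shift by 4 thus moves it by at most $5/\sqrt B$ in total variation. The possible values of $o_t$ span at most $4n$ such shifts. Hence the distributions of $Y_{t-1}+o_t$, for all these values, have a common part of mass $1-\theta$, where $\theta=20n/\sqrt B$.

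Each sum can therefore be generated by a procedure that inspects $o_t$ only with probability $\theta$, independently for different $t$. If at most $q$ offsets are inspected, the two grammars give the same distribution. More are inspected with probability at most $(n\theta)^{q+1}\le n^{-q^2}$, for $n\ge20$. A derivation contains fewer than one wide rule on average, so $\xi=\|P_s-\tilde P_s\|_1=O(n^{-q^2})$.

A learner whose running time is a polynomial of degree $C$ uses $T=n^{O(Cq)}$ samples. Choose the constant $q$ large enough in terms of $C$ that $(T+1/\kappa)\,\xi=o(1)$, and apply Lemma 5. ■

### 3.4 Data That No Grammar Fits

The factor $N^3$ in Theorem 1 might appear to be an artifact of the proof. In fact, some power of $N$ is necessary, because deleting the short derivations is a small change to the data that restores hardness.

**Theorem 5**
Assume LPN, and fix $\gamma>0$ and the rank bound $d=1$. Consider algorithms that use $\mathrm{poly}(m,\ell,N,1/\varepsilon)$ samples and run in time polynomial in these parameters and the length of the samples. No such algorithm, for every distribution $D$ on strings, outputs with probability $2/3$ an efficiently evaluable subprobability $Q$ satisfying

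$$H^2(D,Q)\le N^{1-\gamma}\inf_{G\in\mathcal G(m,\ell,N)}H^2(D,P_G)+\varepsilon.$$

**Proof**
We may assume that $\gamma\le1$. Take $M=2$, $B=4n$, and $N=\lceil n^{3/\gamma}\rceil$. Let $G$ consist of the middle and final rules of Theorem 3, with $j=i+s_uc$ and $b=i+e$, and with total probability $1/N$ on the final rules. This grammar has one nonterminal, mean rank $1-1/N$, and polynomial size.

Let $D$ be $P_G$ conditioned on having at least $n^2$ middle rules. Then $H^2(D,P_G)\le\|D-P_G\|_1\le2n^2/N$. The supposed algorithm would achieve $H^2(D,Q)\le2/n+\varepsilon$.

Putting $j_0=0$, the calculation of Equation (6) gives $b=\sum_ty_t+\langle s,v\rangle+e\bmod2$. The first run now has a single summand, with distribution $\beta^B_{y_1}$. Every index occurs except with negligible probability. The simulation and the pairs of Theorem 3, with $k$ drawn from its conditional distribution, show that the idealized form of $D$ encodes parity with constant margin $(1-2\nu)/2$. For a small enough constant $\varepsilon$, Lemma 5 applies. ■

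## 4. Application to Machine Translation and Tree Substitution Grammars

We now combine the two preceding sections.

**Theorem 6**
Assume LPN. Let $k\ge1$ and $d\in\{1,2,\dots,\infty\}$. For strings, and for sentence pairs with or without word alignments, the grammars with at most $k$ nonterminals and rank at most $d$ are efficiently learnable if and only if $k=1$ and $d$ is finite. The "if" direction needs no hardness assumption.

**Proof**
The positive case is Theorem 1. For strings, Theorem 3 covers $k\ge2$ and Theorem 4 covers $d=\infty$. For sentence pairs, copy each rule onto both sides and, if alignments are supplied, align each terminal with its copy. ■

For Hiero-style rules we have $k=1$ and $d=2$. When alignments are supplied, we may restrict items and rules to those without unaligned boundary words. The nodes of our forest are then the tight phrases of the phrase decomposition forest of Chung et al. (2014), and its hyperedges are the composed rules with at most two gaps. Theorems 1 and 2 show that an accurate grammar, with a number of rules linear in that of the true grammar for given $N$ and $\varepsilon$, can be learned from these forests. Without alignments the forest grows to $O(n^{12})$ hyperedges for sentences of length $n$, and the same guarantees hold. Concatenation must be expressed by a rule of $X$ itself, since a separate glue nonterminal falls outside Theorem 1.

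The lower bound for two nonterminals also holds when a treebank is available.

**Corollary 1**
Under the LPN assumption, probabilistic TSGs with two nonterminal labels and at most one substitution site per fragment are not efficiently learnable from fully labeled derived trees.

**Proof**
In the grammar of Theorem 3, turn each right-hand side into a downward chain with one node for each terminal. Label the node for the initial bracket $S$, and label all the others $X$. Attach each terminal other than $a$ to its node as a leaf, and turn the final nonterminal, if there is one, into a substitution site. This gives a TSG whose derived tree and original string determine each other. ■

In particular, under this assumption no sampler over segmentations, whatever its prior and its moves, can always produce an accurate TSG in polynomial time.

## 5. Conclusion

We have shown that the two restrictions of Hiero-style grammars, one nonterminal and a bounded number of gaps, make it possible to learn arbitrarily large rules from forests in polynomial time. If noisy parity is hard, learning from sentences or sentence pairs becomes intractable when either restriction is removed. Guarantees for refined nonterminals will therefore need assumptions about the rules or the data, because a small number of nonterminals is not enough.

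These results concern the worst case, and we have not tested the algorithm on real corpora. Two questions remain. The best exponent of $N$ in the approximation factor lies between 1 and 3 under the LPN assumption, and we do not know its value. Also, the proof of Theorem 4 lets adjacent constituents merge into one run, so it leaves open the case of one nonterminal and unbounded rank when the trees are observed.

## References

Bhaskara, Aditya, Ananda Theertha Suresh, and Morteza Zadimoghaddam. 2015. Sparse solutions to nonnegative linear systems and applications. In *Proceedings of AISTATS*.

Blum, Avrim, Adam Kalai, and Hal Wasserman. 2003. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4).

Chiang, David. 2007. Hierarchical phrase-based translation. *Computational Linguistics*, 33(2).

Chung, Tagyoung, Licheng Fang, Daniel Gildea, and Daniel Štefankovič. 2014. Sampling tree fragments from forests. *Computational Linguistics*, 40(1).

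Clark, Alexander. 2006. PAC-learning unambiguous NTS languages. In *Proceedings of ICGI*.

Clark, Alexander and Nathanaël Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the Association for Computational Linguistics*, 8.

Clark, Alexander and Franck Thollard. 2004. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5.

Cohen, Shay B. and Noah A. Smith. 2012. Empirical risk minimization for probabilistic grammars: Sample complexity and hardness of learning. *Computational Linguistics*, 38(3).

Cohn, Trevor, Sharon Goldwater, and Phil Blunsom. 2009. Inducing compact but accurate tree-substitution grammars. In *Proceedings of NAACL*.

Haramaty, Elad, Chin Ho Lee, and Emanuele Viola. 2018. Bounded independence plus noise fools products. *SIAM Journal on Computing*, 47(2).

Hsu, Daniel, Sham M. Kakade, and Percy Liang. 2012. Identifiability and unmixing of latent parse trees. In *Advances in Neural Information Processing Systems 25*.

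Kearns, Michael, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, Robert E. Schapire, and Linda Sellie. 1994. On the learnability of discrete distributions. In *Proceedings of STOC*.

Kilian, Joe. 1988. Founding cryptography on oblivious transfer. In *Proceedings of STOC*.

Koller, Daphne and Nimrod Megiddo. 1994. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics*, 7(2).

Liang, Percy and Dan Klein. 2009. Online EM for unsupervised models. In *Proceedings of NAACL*.

Orseau, Laurent, Tor Lattimore, and Shane Legg. 2017. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Proceedings of ALT*. arXiv:1901.02230.

Peikert, Chris. 2010. An efficient and parallel Gaussian sampler for lattices. In *Proceedings of CRYPTO*.

Pisier, Gilles. 1981. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

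Post, Matt and Daniel Gildea. 2009. Bayesian learning of a tree substitution grammar. In *Proceedings of ACL (short papers)*.

Ross, Stéphane, Geoffrey J. Gordon, and J. Andrew Bagnell. 2011. A reduction of imitation learning and structured prediction to no-regret online learning. In *Proceedings of AISTATS*.
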